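\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\M{\mathbb{M}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathcal{E}}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ch}{ch}

\title{Maps That Are Nearly Isometric Above Scale $O(k^{-1/2})$ Can Change the Pontryagin Classes of a $k$-Manifold of Unit Reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a smooth, closed, connected, orientable $k$-dimensional submanifold of Euclidean space with unit reach. Apply a continuous map that is bi-Lipschitz on pairs of points at least $\delta$ apart, and suppose that the image is again a smooth closed $k$-manifold. The homotopy type is unchanged when $\delta\le1$. We show that no dimension-free statement of this kind holds for the homeomorphism type, or even for the rational Pontryagin classes. For every $k\ge1400$, smooth maps that move no point as far as $90/\sqrt{k}$ carry a simply connected product of unit spheres onto infinitely many smooth $k$-manifolds with different first Pontryagin classes. Conversely, the rational Pontryagin classes are always preserved when $\delta\le k^{-C}$, for an absolute constant $C$. The critical scale is thus polynomial in $1/k$. We do not determine its exponent.
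\end{abstract}

\noindent{\bf Keywords.} Manifolds, reach, near-isometries, Pontryagin classes, sampling, surgery.

~

\noindent{\bf AMS Subject Classification.} 53A07, 57R20, 57R67, 94A12.

\section{Introduction}

Let $\M\subset\R^n$ be a smooth, closed, connected, orientable submanifold of dimension $k$, with reach $\rch(\M)$. Let $\Phi:\M\to\R^m$ be a continuous map such that, for some $0<l\le u$,
\begin{equation}\label{eq:scale}
l\cdot\|x-y\|_2\le\|\Phi(x)-\Phi(y)\|_2\le u\cdot\|x-y\|_2
\quad\mbox{whenever }\|x-y\|_2\ge\delta .
\end{equation}
For smooth $\Phi$ and $\delta=0$, Eftekhari and Wakin \cite{EW} studied the dimension, diameter, volume, and reach of $\Phi(\M)$. In their setting the image is automatically a copy of $\M$. Data, however, can certify \eqref{eq:scale} only for some $\delta>0$, because samples are finite and measured distances carry additive errors. The image then need not be a manifold. Even when it is one, its identity is in doubt.
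\begin{itemize}
\item \textbf{Question:} Suppose that $\Phi(\M)$ is a smooth closed $k$-manifold. How small must $\delta/\rch(\M)$ be for $\Phi(\M)$ to have the topology of $\M$? Does a ratio independent of $k$ suffice?
\end{itemize}

For the homotopy type, $\delta\le\rch(\M)$ is enough (Proposition~\ref{prop:homotopy}). For the homeomorphism type, a theorem of Ferry \cite{Ferry} supplies a positive threshold for each $\M$ with $k\ge5$, without a numerical value. Since the reach bounds the local geometry in a dimension-free way, one might expect a fixed fraction of it to work here too.

Our main result, Theorem~\ref{thm:main}, shows that no fixed fraction works. For each $k\ge1400$ it gives a product $\M$ of unit spheres, with $\rch(\M)=1$, and smooth maps $\Phi_1,\Phi_2,\ldots$ satisfying
\[
\|\Phi_j(x)-x\|_2<\frac{90}{\sqrt k},\qquad\forall x\in\M,
\]
whose images are pairwise non-homeomorphic smooth closed $k$-manifolds. The images are distinguished by their rational Pontryagin classes. Novikov's theorem on the topological invariance of these classes \cite{Novikov} is therefore not stable under small additive errors, uniformly in the dimension. In the other direction, Theorem~\ref{thm:positive} shows that the rational Pontryagin classes are preserved once $\delta\le k^{-C}\cdot\rch(\M)$.

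Section~\ref{sec:concepts} collects definitions and the facts from surgery theory that we use. The results are stated in Section~\ref{sec:results} and compared with earlier work in Section~\ref{sec:discussion}. Section~\ref{sec:applications} draws consequences for sampled data. The proofs occupy the appendices.

\section{Necessary Concepts}\label{sec:concepts}

A manifold is \emph{closed} if it is compact and has no boundary. We write $S^d$ for the unit sphere, $D^d$ for the closed unit ball, and $T^d=\R^d/\Z^d$ for the torus. The \emph{reach} of $\M$ \cite{Federer} is the largest $\tau$ such that each point at distance less than $\tau$ from $\M$ has a unique nearest point in $\M$. The nearest point projection $\pi_\M$ is smooth on that neighborhood. A product of unit spheres has reach $1$.

\begin{definition}\textbf{(Maps with a resolution limit)}
A continuous map on $\M$ is \emph{bi-Lipschitz above scale $\delta$} if it satisfies \eqref{eq:scale}. It is a \emph{$\delta$-map} if the preimage of every point has diameter less than $\delta$.
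\end{definition}

For $\delta>0$, the first property implies the second. If $\|\Phi(x)-x\|_2<\delta$ on $\M$ and $0<\epsilon<1$, then $\Phi$ is bi-Lipschitz above scale $2\delta/\epsilon$, with $l=1-\epsilon$ and $u=1+\epsilon$.

The Pontryagin classes of a smooth manifold are denoted by $p_i$, and its total Hirzebruch class by $L$. Over $\mathbb{Q}$ these determine each other, and they are preserved by homeomorphisms \cite{Novikov}. For $d\ge5$, oriented vector bundles of rank $d$ over $S^4$ are classified by their clutching maps in $\pi_3(SO(d))\cong\Z$, and $p_1$ is injective on this group.

Let $d$ be a positive multiple of $4$, and let
\[
\Lambda=\Z[\Z^d]=\Z[z_1^{\pm1},\ldots,z_d^{\pm1}],\qquad \overline{z_i}=z_i^{-1}.
\]
Monomials are written $z^v$ with $v\in\Z^d$. Let $A$ be a Hermitian matrix that is invertible over $\Lambda$. Substituting $z_i=e^{\sqrt{-1}\,\theta_i}$ gives a family of invertible complex Hermitian matrices over a $d$-torus. Their positive eigenspaces form a vector bundle $E_+$.

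\begin{definition}\textbf{(Index)}
The number $\ind(A)$ is the value of the Chern character $\ch(E_+)$ on the fundamental class of this torus.
\end{definition}

We need three published facts. Put $X=T^d\times D^3$ and $p=d/2+2$, so that $\dim X=2p-1$ and $p$ is even. Suppose that $A$ has size $r\times r$ and zero diagonal. With the quadratic refinement that vanishes on the basis, it defines a class $[A]$ in the surgery group $L_{d+4}(\Lambda)$.\footnote{The Whitehead group of $\Z^d$ is trivial, so no torsion conditions arise.}

\begin{itemize}
\item[(F1)] \emph{Realization} \cite[Theorem 5.8 and its proof]{Wall}. Place $r$ small, unlinked, standardly framed $(p-1)$-spheres near a base point of $X$. For $a<b$, write $A_{ab}$ as a sum of terms $\pm z^v$. For each term, push sphere $a$ once through sphere $b$, with that sign, along an arc in the homotopy class $v$. Attaching $p$-handles along the resulting framed spheres gives a cobordism $W$, relative to $\partial X$, from $X$ to a manifold $Y$. There is a $p$-connected degree one normal map $W\to X\times[0,1]$ with surgery obstruction $[A]$. It is the identity on $X\times\{0\}\cup\partial X\times[0,1]$ and restricts to a homotopy equivalence $Y\to X$.

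\item[(F2)] \emph{Finiteness of fake tori} \cite{HS}, \cite[Chapters 10 and 15A]{Wall}. The construction in (F1) defines an action of $L_{d+4}(\Lambda)$ on the smooth structure set of $X$ relative to $\partial X$, and this set is finite. Hence, after $A$ is replaced by a block sum of suitably many copies of itself, there is a diffeomorphism $Y\to X$ equal to the identity near the boundary.

\item[(F3)] \emph{The higher signature formula} \cite{Lusztig,Mishchenko}; see also \cite[Section 24]{Ranicki}. Let $F:V\to T^d\times S^4$ be a degree one normal map from a smooth closed manifold, with surgery obstruction $[A]$. Let $\omega$ be the pullback to $V$ of the generator of $H^d(T^d)$. Then
\[
\ind(A)=c_d\cdot\langle p_1(V)\cup\omega,[V]\rangle,
\]
where $c_d\ne0$ depends only on $d$.
\end{itemize}

\section{Results}\label{sec:results}

Throughout, $\M$ is a smooth, closed, connected, orientable submanifold of Euclidean space, of dimension $k\ge2$. We begin with what survives at a dimension-free scale. The following form of an argument of Eilenberg \cite{Eilenberg} is proved in Appendix~\ref{app:homotopy}.

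\begin{proposition}\label{prop:homotopy}\textbf{\emph{(Homotopy type)}}
If $\delta\le\rch(\M)$, then every $\delta$-map from $\M$ onto a smooth closed $k$-manifold is a homotopy equivalence.
\end{proposition}

Two ingredients lead to the main theorem. The first is algebraic, and is proved in Appendix~\ref{app:form}. A nonzero index involves all $d$ variables at once, yet it can be achieved by a matrix that is short-ranged together with its exact inverse.

\begin{proposition}\label{prop:form}\textbf{\emph{(A short-range form with nonzero index)}}
For every positive multiple $d$ of $4$, there is an invertible Hermitian matrix $A$ over $\Lambda$ with zero diagonal and $\ind(A)\ne0$, such that every monomial $z^v$ occurring in $A$ or in $A^{-1}$ has $\|v\|_2\le\sqrt2$.
\end{proposition}

The second ingredient is geometric. Surgery along $A$ alters $\R^d\times D^3$ only within a bounded distance of the lattice $\Z^d$, whereas the center of a lattice cell lies at distance $\sqrt d/2$. The index forces a twist of the normal directions along that center. Seen from there, everything that the surgery disturbs subtends an angle $O(d^{-1/2})$. Zooming in on the center gives the next result, proved in Appendix~\ref{app:twist}.

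\begin{proposition}\label{prop:twist}\textbf{\emph{(Untwisting with small fibers)}}
Let $d\ge1296$ be a multiple of $4$. There are a map $\beta:S^3\to SO(d)\subset SO(d+1)$ that is not null-homotopic, and a continuous map $\Psi:S^d\times D^4\to S^d\times D^4$, such that $\Psi(x,y)=(\beta(y)x,y)$ for $y\in S^3$, and
\[
\Psi(x,y)=\Psi(x',y')\ \Longrightarrow\ \|x-x'\|_2\le\frac{88}{\sqrt d}.
\]
\end{proposition}

Inserting $\Psi$ over small balls in $S^4$ maps the product $S^d\times S^4$ onto a nontrivial sphere bundle. This is how Appendix~\ref{app:main} proves our main theorem.

\begin{theorem}\label{thm:main}\textbf{\emph{(Pontryagin classes can change)}}
Let $k\ge1400$. Write $k=d+4+e$ with $4\mid d$ and $e\in\{0,2,3,5\}$, and let
\[
\M=S^d\times S^4\times S^e\subset\R^{2k+1},
\]
omitting the last factor if $e=0$. Thus $\M$ is simply connected, $\rch(\M)=1$, and $p_1(\M)=0$. There are an integer $a\ne0$ and smooth maps $\Phi_j:\M\to\R^{2k+1}$, $j=1,2,\ldots$, such that:
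\begin{enumerate}
\item $\|\Phi_j(x)-x\|_2<90/\sqrt k$ for all $x\in\M$;
\item $\M_j:=\Phi_j(\M)$ is a smooth closed $k$-dimensional submanifold;
\item $H^4(\M_j;\Z)\cong\Z$, and $p_1(\M_j)$ is $ja$ times a generator.
\end{enumerate}
In particular, no two of $\M,\M_1,\M_2,\ldots$ are homeomorphic, although for each $\epsilon\in(0,1)$ every $\Phi_j$ is bi-Lipschitz above scale $180/(\epsilon\sqrt k)$ with constants $1\pm\epsilon$.
\end{theorem}

Could still finer errors do the same? The next theorem, proved in Appendix~\ref{app:positive}, limits any improvement to a power of $k$.

\begin{theorem}\label{thm:positive}\textbf{\emph{(Polynomial resolution suffices)}}
There is an absolute constant $C$ with the following property. If $h$ is a $\delta$-map from $\M$ onto a smooth closed $k$-manifold $\M'$, and $\delta\le k^{-C}\cdot\rch(\M)$, then
\[
h^*p_i(\M')=p_i(\M)\quad\mbox{in }H^{4i}(\M;\mathbb{Q}),\qquad\forall i.
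\]
\end{theorem}

Let $\delta_*(\M)$ be the supremum of those $\delta$ for which every smooth closed $k$-manifold that is the image of $\M$ under a $\delta$-map is homeomorphic to $\M$. The two corollaries below are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:threshold}\textbf{\emph{(Threshold for a product of spheres)}}
If $k\ge1400$ is a multiple of $4$, then
\[
k^{-C}\le\delta_*(S^{k-4}\times S^4)\le90\,k^{-1/2}.
\]
\end{corollary}

\begin{corollary}\label{cor:linear}\textbf{\emph{(Linear maps)}}
In the setting of Theorem~\ref{thm:main}, for each $j$ there are a smooth copy $\widehat\M\subset\R^{4k+2}$ of $\M$ with $\rch(\widehat\M)\ge1/2$, and a linear map $\Phi:\R^{4k+2}\to\R^{2k+1}$, such that $\Phi(\widehat\M)=\M_j$ and
\[
\Big|\,\|\Phi x-\Phi y\|_2-\|x-y\|_2\Big|<\frac{180}{\sqrt k},\qquad\forall x,y\in\widehat\M.
\]
No bound on the operator norm of $\Phi$ is asserted.
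\end{corollary}

\section{Discussion}\label{sec:discussion}

Approximate homeomorphisms are the subject of controlled topology. For a fixed closed manifold of dimension at least $5$, sufficiently fine $\delta$-maps onto manifolds of the same dimension are homotopic to homeomorphisms \cite{Ferry}, and so are sufficiently controlled homotopy equivalences \cite{CF}. We know of no earlier result showing that the admissible error must tend to zero with the dimension when the reach is fixed.

The closest negative results appear to be the following. Dranishnikov, Ferry, and Weinberger \cite{DFW} found non-homeomorphic manifolds that are arbitrarily close in the Gromov--Hausdorff sense and share a contractibility function. There the dimension is fixed, both metrics degenerate, and the difference between the manifolds is a torsion phenomenon. In Theorem~\ref{thm:main}, one manifold is a product of round spheres and the difference is rational. Yu \cite{Yu} used spheres of growing dimension to disprove the coarse Baum--Connes conjecture for spaces without bounded geometry. His example suggested ours. It rests on the spectral gap of the Dirac operator, and the inverses it provides are only approximately local. To build maps between manifolds we need an exact local inverse over the integers.

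Proposition~\ref{prop:form} provides one. It starts from a version of Wilson's lattice Dirac operator, whose square is known to obey a positivity identity like \eqref{eq:sos} below; see \cite{HJL}. We then convert that identity into an exact inverse, in the spirit of Mah\'e's construction of nonsingular forms from sums of squares \cite{Mahe}. The point is that the range remains bounded as $d$ grows. Theorem~\ref{thm:positive} is a quantitative form of Gromov's proof of Novikov's theorem \cite{Gromov96}. The hypersurfaces used in it adapt his recursive construction of toric hypersurfaces with thick collars \cite{Gromov18}.

It is worth marking the limits of our results. The maps $\Phi_j$ are not injective, and we claim no lower bound on $\rch(\M_j)$. When \emph{both} manifolds have bounded geometry, sufficiently accurate near-isometries do force a diffeomorphism; see \cite[Proposition 1.7]{FIKLN}. The same is true of homeomorphisms that are nearly isometric at all scales \cite{Shikata,KT}. The constants in those statements depend on $k$, and Theorem~\ref{thm:main} does not decide whether they must.

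Finally, the exponents in Corollary~\ref{cor:threshold} do not match. The exponent $1/2$ is the growth rate of the covering radius of $\Z^d$, while $C$ comes from the reach of a surface of genus two. We have not optimized $C$, nor the constants $90$ and $1400$.

\section{Applications in Dimensionality Reduction}\label{sec:applications}

An embedding algorithm is usually judged by its distortion on a finite sample. Take $\M$ as in Theorem~\ref{thm:main}, fix $\epsilon\in(0,1)$, and let $\mathbb{X}$ be a maximal $\varrho$-separated subset of $\M$ with $\varrho=180/(\epsilon\sqrt k)$. Every $\Phi_j$ preserves all distances in $\mathbb{X}$ within a factor $1\pm\epsilon$, and $\Phi_j(\mathbb{X})$ is $2\varrho$-dense in $\M_j$. Thus small distortion on a sample much finer than the reach does not determine the manifold, even if the output is known to be a smooth manifold of the right dimension and homotopy type. Theorems on random projections of manifolds \cite{BW} control every secant, however short. Corollary~\ref{cor:linear} shows that linearity alone is no substitute for that control.

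Manifold reconstruction is affected in the same way. A sample that is dense at a fixed fraction of the reach determines the homotopy type \cite{NSW}. Each $\M_j$, however, lies within Hausdorff distance $90/\sqrt k$ of $\M$. A fitting procedure that guarantees only a smooth, homotopy equivalent output within that distance may therefore return a manifold with the wrong tangent bundle. To be certain of the homeomorphism type, it must either work at a finer scale or control more of the geometry of its output.

\appendix

\section{Proof of Proposition \ref{prop:homotopy}\\ (Homotopy Type)}\label{app:homotopy}

We first record a lemma that is used again later.

\begin{lemma}\label{lem:inverse}
If $h$ is a $\delta$-map from $\M\subset\R^n$ onto a smooth closed manifold $\M'$, then there is a smooth map $g_0:\M'\to\R^n$ with $\|g_0(h(x))-x\|_2<\delta$ for all $x\in\M$.
\end{lemma}

\begin{proof}
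By compactness, $\M'$ has a finite cover by nonempty open sets $U_i$ whose preimages have diameter less than $\delta$. Choose $x_i\in h^{-1}(U_i)$ and a smooth partition of unity $\{\chi_i\}$ subordinate to the cover, and set $g_0=\sum_i\chi_i\cdot x_i$. If $\chi_i(h(x))>0$, then $\|x_i-x\|_2<\delta$.
\end{proof}

Now let $\delta\le\rch(\M)$ and $\dim\M'=k$. Since $h$ is onto, $g:=\pi_\M\circ g_0$ is defined on all of $\M'$. The homotopy
\begin{equation}\label{eq:homotopy}
(x,t)\mapsto\pi_\M\big((1-t)x+t\,g_0(h(x))\big)
\end{equation}
joins the identity to $g\circ h$, and moves each point by less than $2\delta$. Hence $h_*$ is split injective on $H_k(\M)\cong\Z$. So $\M'$ is orientable, and we orient it so that $h$ and $g$ have degree one.

A degree one map is surjective on fundamental groups and, by Poincar\'e duality, on homology with any local coefficients. Because $g\circ h$ is homotopic to the identity, $h$ is also injective on both. Whitehead's theorem completes the proof.

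\section{Proof of Proposition \ref{prop:form}\\ (A Short-Range Form with Nonzero Index)}\label{app:form}

In $\Lambda$, put
\[
t_i=(1-z_i)(1-\overline{z_i}),\qquad s_i=z_i-\overline{z_i},\qquad b=1-\sum_{i=1}^d t_i .
\]
Then $\overline{s_i}=-s_i$ and $s_i\overline{s_i}=4t_i-t_i^2$, so that
\begin{equation}\label{eq:sos}
b^2+\sum_i s_i\overline{s_i}=1+q,\qquad q:=2\sum_i t_i+\sum_{i\ne j}t_it_j .
\end{equation}
We have $q=\sum_a f_a\overline{f_a}$, where the list $\{f_a\}$ contains each $1-z_i$ twice, and contains $(1-z_i)(1-z_j)$ once for each ordered pair $i\ne j$.

On the exterior algebra of a free abelian group with a chosen basis, let $e_a$ be multiplication by the $a$th basis vector. These integer matrices have zero diagonal and satisfy
\[
e_ae_{a'}+e_{a'}e_a=0,\qquad e_ae_{a'}^T+e_{a'}^Te_a=\delta_{aa'}I .
\]
Using one generator for each $f_a$, define
\[
K=\sum_a\big(f_ae_a+\overline{f_a}\,e_a^T\big).
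\]
Then $K$ is Hermitian with zero diagonal, and $K^2=qI$.

On a second exterior algebra, with $d$ generators, let $J_i=e_i-e_i^T$ and $J_0=J_1\cdots J_d$. The matrices $J_1,\ldots,J_d$ are skew-symmetric, anticommute, and square to $-I$. Since $4\mid d$, the matrix $J_0$ is symmetric, squares to $I$, and anticommutes with $J_1,\ldots,J_d$. All have zero diagonal. Therefore
\[
H=bJ_0+\sum_{i=1}^d s_iJ_i
\]
is Hermitian with zero diagonal, and $H^2=(1+q)I$ by \eqref{eq:sos}.

For real $t$, set $A_t=H\otimes I+t\,I\otimes K$. The two summands commute, so
\begin{equation}\label{eq:inverse}
A_tA_{-t}=\big(1+(1-t^2)q\big)I .
\end{equation}
Take $A=A_1$. It is Hermitian with zero diagonal, and $A^{-1}=A_{-1}$. Every monomial in either matrix is $1$, $z_i^{\pm1}$, or $z_iz_j$ with $i\ne j$.

It remains to compute the index. On the torus $q\ge0$, so by \eqref{eq:inverse} the matrices $A_t$ are invertible for $0\le t\le1$. The positive eigenbundle of $A$ is thus a sum of copies of that of $H$. On the torus,
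\[
H=b\,c_0+\sum_i2\sin\theta_i\cdot c_i,\qquad c_0=J_0,\quad c_i=\sqrt{-1}\,J_i .
\]
Here $c_0,\ldots,c_d$ are anticommuting Hermitian involutions with $c_0c_1\cdots c_d=I$. They therefore define a sum of copies of a single irreducible complex Clifford module. For that module, the positive eigenbundle of $\sum_i\xi_ic_i$, as $\xi$ ranges over $S^d$, represents the Bott generator \cite{ABS}. Its Chern character takes the value $\pm1$ on $[S^d]$.

Our bundle is pulled back from $S^d$ along
\[
\xi(\theta)=(b,2\sin\theta_1,\ldots,2\sin\theta_d)/\sqrt{1+q}.
\]
The sines all vanish only for $\theta\in\{0,\pi\}^d$, where $b=1-4\cdot\#\{i:\theta_i=\pi\}$. So $\theta=0$ is the only preimage of $(1,0,\ldots,0)$, and it is a regular point. Hence $\xi$ has degree $\pm1$, and $\ind(A)\ne0$.

\section{Proof of Proposition \ref{prop:twist}\\ (Untwisting with Small Fibers)}\label{app:twist}

Take $A$ from Proposition~\ref{prop:form}. A block sum of copies of $A$ has the same stated properties. By (F2), we may therefore assume that the manifold $Y$ of (F1) admits a diffeomorphism $\gamma:Y\to X$ that is the identity near the boundary. The proof has three steps.

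\subsection{First Step: A Periodic Map with Small Fibers}

Carry out (F1) with the spheres very close to $(0,0)\in T^d\times D^3$, and with each arc very close to the image of the straight segment $[0,v]\times\{0\}$. Lift everything to $\widetilde X=\R^d\times D^3$. For $w\in\R^d$, let $B(w,r)$ be the open ball, and put
\[
\Omega(w,r)=B(w,r)\times\operatorname{int}D^3 .
\]
The lifted spheres $L_\sigma$ are indexed by pairs $\sigma=(a,w_\sigma)$ with $w_\sigma\in\Z^d$. Let $\mathcal L$ be their union. Since $\|v\|_2\le\sqrt2$, they have disjoint framed tubes
\[
T_\sigma\cong S^{p-1}\times D^p,\qquad T_\sigma\subset\Omega(w_\sigma,2).
\]
We take the tubes so thin that their normal discs have diameter less than $1$.

The cover $\widetilde Y$ is obtained by replacing each $T_\sigma$ with $T'_\sigma\cong D^p\times S^{p-1}$. The closed exterior of the tubes is common to $\widetilde X$ and $\widetilde Y$. By convexity, its projection to $\R^d$ extends to an equivariant map $\kappa:\widetilde Y\to\R^d$ with $\kappa(T'_\sigma)\subset B(w_\sigma,2)$.

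\begin{lemma}\label{lem:null}
The inclusion of $T'_\sigma$ in $\kappa^{-1}(B(w_\sigma,9))$ is null-homotopic.
\end{lemma}

\begin{proof}
On $\partial T_\sigma$, let $\lambda_\sigma=S^{p-1}\times\{*\}$ be the longitude and $\mu_\sigma=\{*\}\times S^{p-1}$ the meridian. As $T'_\sigma$ deformation retracts to $\mu_\sigma$, it suffices to contract $\mu_\sigma$. Write $w=w_\sigma$.

The linking number of $\lambda_{\sigma}$ with $L_{\sigma'}$ counts, with signs, the crossings made in (F1). Up to sign and conjugation conventions, the matrix of these linking numbers is therefore $A$, viewed as an infinite integer matrix in the monomial basis. By Proposition~\ref{prop:form}, it has an integer inverse $(B_{\sigma\sigma'})$ with $B_{\sigma\sigma'}=0$ unless $\|w_\sigma-w_{\sigma'}\|_2\le\sqrt2$. The cycle
\[
c=\mu_\sigma-\sum_{\sigma'}B_{\sigma\sigma'}\lambda_{\sigma'}
\]
lies in $\Omega(w,4)$ and has linking number zero with every sphere of $\mathcal L$.

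Put $\Omega=\Omega(w,8)$. Since $\Omega$ is convex and $\mathcal L$ is a framed submanifold of codimension $p$,
\[
H_{p-1}(\Omega\setminus\mathcal L)\cong H_p(\Omega,\Omega\setminus\mathcal L)\cong H_0(\mathcal L\cap\Omega).
\]
The coordinates of $[c]$ are the intersection numbers of the components of $\mathcal L\cap\Omega$ with any chain bounded by $c$. Choose this chain inside $\Omega(w,4)$. A sphere that meets $\Omega(w,4)$ lies entirely in $\Omega$, so its coordinate is a linking number, which is zero. All other components miss the chain. Hence $[c]=0$.

By general position, $\Omega\setminus\mathcal L$ is $(p-2)$-connected. The Hurewicz theorem then gives
\[
\mu_\sigma=\sum_{\sigma'}B_{\sigma\sigma'}\lambda_{\sigma'}\qquad\mbox{in }\pi_{p-1}(\Omega\setminus\mathcal L).
\]
Pushing radially out of the tubes maps $\Omega\setminus\mathcal L$ into $\kappa^{-1}(B(w,9))$. Each longitude in the sum bounds a disc in $T'_{\sigma'}\subset\kappa^{-1}(B(w,4))$. So $\mu_\sigma$ contracts in $\kappa^{-1}(B(w,9))$.
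\end{proof}

By the lemma, the inclusion of $\partial T_\sigma=\partial T'_\sigma$ extends to a map $T_\sigma\to\kappa^{-1}(B(w_\sigma,9))$. Choose such an extension for one tube in each $\Z^d$-orbit, translate it to the others, and use the identity on the exterior. This defines an equivariant map $f:\widetilde X\to\widetilde Y$ with $\|\kappa(f(x,y))-x\|_2\le11$.

Suppose that two distinct points $(x,y)$ and $(x',y')$ have the same image under $f$. At least one of them lies in a tube, so $\kappa$ sends the common image to within $9$ of $\Z^d$. Each of the two points either lies in a tube or equals that image. Therefore
\begin{equation}\label{eq:fibers}
\|x-x'\|_2\le22,\qquad \operatorname{dist}(x,\Z^d)\le9,\qquad\operatorname{dist}(x',\Z^d)\le9 .
\end{equation}

\subsection{Second Step: The Twist at the Center of a Cell}

Let $o=(\frac12,\ldots,\frac12)$, which is at distance $\sqrt d/2\ge18$ from $\Z^d$. The disc $\Delta=\{o\}\times D^3$ lies in the exterior of the tubes, hence in both $X$ and $Y$. Because $X$ is aspherical, $\gamma|_\Delta$ is homotopic to the inclusion relative to the boundary. Because $\dim X\ge8$, the two embeddings are isotopic. By isotopy extension and uniqueness of tubular neighborhoods, we may adjust $\gamma$ away from $\partial X$ so that
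\begin{equation}\label{eq:alpha}
\gamma(o+x,y)=(o+\alpha(y)x,y),\qquad\|x\|_2\le r_0,
\end{equation}
for some $r_0\in(0,1)$ and some $\alpha:D^3\to SO(d)$ equal to $I$ near $\partial D^3$.

We claim that $[\alpha]\ne0$ in $\pi_3(SO(d))$. Use $\gamma$ on $Y$, and the identity elsewhere, to identify $\partial W$ with $\partial(X\times[0,1])=T^d\times S^3$. Form the smooth closed manifold
\[
V=W\cup(T^d\times D^4).
\]
By asphericity, the homotopy equivalence $Y\to X$ of (F1) is homotopic to $\gamma$ relative to the boundary. After this homotopy, the normal map of (F1) extends by the identity to a $p$-connected degree one normal map $F:V\to T^d\times S^4$. The bundle over the target is obtained by gluing along $T^d\times S^3$, and the surgery obstruction is still $[A]$.

The discs $\Delta\times[0,1]\subset W$ and $\{o\}\times D^4$ join to form a $4$-sphere $S\subset V$. By \eqref{eq:alpha}, its normal bundle has clutching class $\pm[\alpha]$. Since $X\times[0,1]$ is aspherical, $F_*[S]=\pm[\{o\}\times S^4]$. Since $F$ has degree one, also $F_*(\omega\cap[V])=\pm[\{o\}\times S^4]$. As $p>5$, the map $F_*$ is injective on $H_4$, and so $[S]=\pm\,\omega\cap[V]$. Now (F3) gives
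\[
\langle p_1(V),[S]\rangle=\pm\langle p_1(V)\cup\omega,[V]\rangle=\pm\,c_d^{-1}\ind(A)\ne0 .
\]
The tangent bundle of $S$ is stably trivial, so its normal bundle is nontrivial. This proves the claim.

\subsection{Third Step: Dilation}

Let $\widetilde\gamma$ be the lift of $\gamma$ that fixes the boundary, and put $\psi_0=\widetilde\gamma\circ f$. Move the origin of $\R^d$ to $o$, and set $\eta=88/\sqrt d$. The map $\psi_0:\R^d\times D^3\to\R^d\times D^3$ is the identity on the boundary. Being periodic, it moves the $\R^d$-coordinate by at most some $R<\infty$. Since $\sqrt d/2-9\ge\sqrt d/4$, it follows from \eqref{eq:fibers} that any two points with the same image satisfy
\begin{equation}\label{eq:angle}
\|x-x'\|_2\le\eta\cdot\min(\|x\|_2,\|x'\|_2).
\end{equation}
On $\{\|x\|_2\le r_0\}$, the map $\psi_0$ equals $\widehat\alpha(x,y):=(\alpha(y)x,y)$. By \eqref{eq:fibers}, no other point is mapped into this set.

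Choose $R'>R+1$ with $2R\le\eta(R'-2R)$. Let $\psi$ equal $\psi_0$ for $\|x\|_2\le R'$, equal the identity for $\|x\|_2\ge2R'$, and be a convex combination of the two in between. Then $\psi$ still moves the $\R^d$-coordinate by at most $R$. If two points have the same image and one has $\|x\|_2>R'$, then $\|x-x'\|_2\le2R$ and both norms exceed $R'-2R$. So $\psi$ also satisfies \eqref{eq:angle}, as well as the two statements following it.

For $s>0$, let $\psi^s$ be the conjugate of $\psi$ by $(x,y)\mapsto(sx,y)$. Identify $\R^d\cup\{\infty\}$ with $S^d$ by stereographic projection, and extend $\psi^s$ by the identity over $\infty$. Condition \eqref{eq:angle} is invariant under dilation. For two points with the same image under $\psi^s$, put $r=\min(\|x\|_2,\|x'\|_2)$. Their distance in $S^d$ is
\[
\frac{2\|x-x'\|_2}{\sqrt{(1+\|x\|_2^2)(1+\|x'\|_2^2)}}\le\frac{2\eta r}{1+r^2}\le\eta .
\]
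We now join the identity of $S^d\times D^3$ to $\widehat\alpha$ in three stages.
\begin{itemize}
\item For small $s_0$, there is a closed cap $C_0$ about $0$, of diameter at most $\eta$, such that $\psi^{s_0}$ maps $C_0\times D^3$ into itself and is the identity elsewhere. Join the identity to $\psi^{s_0}$ by the straight-line homotopy on $C_0\times D^3$.
\item Follow $\psi^s$ from $s_0$ to a large value $s_1$.
\item The cap $C_\infty=\{\|x\|_2\ge s_1r_0\}\cup\{\infty\}$ has diameter at most $\eta$. The map $\psi^{s_1}$ sends $C_\infty\times D^3$ into itself and equals $\widehat\alpha$ elsewhere. Join it to $\widehat\alpha$ by the straight-line homotopy in the chart $x/\|x\|_2^2$.
\end{itemize}
Every map in this homotopy fixes $S^d\times\partial D^3$, and its fibers have diameter at most $\eta$ in the $S^d$-coordinate. Let $\Psi$ be the corresponding level-preserving self-map of $S^d\times D^3\times[0,1]$, and identify $D^3\times[0,1]$ with $D^4$. Its boundary value is given by the map $\beta$ that equals $\alpha$ on the top face and $I$ elsewhere. By the second step, $\beta$ is not null-homotopic.

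\section{Proof of Theorem \ref{thm:main}\\ (Pontryagin Classes Can Change)}\label{app:main}

Since $k\ge1400$ and $d\ge k-9$, we have $d\ge1296$ and $88/\sqrt d<\delta:=90/\sqrt k$. Choose $j$ disjoint small balls in $S^4$, each identified with $D^4$ compatibly with the orientation. Over each ball, cut $S^d\times D^4$ out of $S^d\times S^4$ and glue it back using $\beta$. The result $N_j$ is the sphere bundle of a smooth vector bundle $\zeta_j$ over $S^4$, with clutching class $\pm j[\beta]$. Thus $H^4(N_j)\cong H^4(S^4)$. The tangent bundle of $N_j$ is stably the pullback of $\zeta_j$, so $p_1(N_j)$ is $ja$ times a generator, where $a=\langle p_1(\zeta_1),[S^4]\rangle\ne0$.

Define $h:S^d\times S^4\to N_j$ to be $\Psi$ over each ball and the identity elsewhere. It has degree one, and hence is onto. If the balls are small enough, it is a $\delta$-map. When $e\ne0$, take the product of $h$ with the identity of $S^e$, and continue to call the target $N_j$. This changes neither the fiber diameters nor $H^4$ and $p_1$.

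Lemma~\ref{lem:inverse} gives $g_0:N_j\to\R^{2k+1}$ with $\max_x\|g_0(h(x))-x\|_2<\delta$. By Whitney's theorems, $g_0$ can be uniformly approximated by a smooth embedding $g_1$, and $h$ by a smooth map $h_1$ homotopic to it. For close enough approximations, $\Phi_j=g_1\circ h_1$ moves every point by less than $\delta$. Since $h_1$ has degree one, $\Phi_j(\M)=g_1(N_j)$. This proves the three numbered claims.

A homeomorphism preserves the rational class $p_1$ \cite{Novikov}, and acts on $H^4\cong\Z$ by a sign. The numbers $0,|a|,2|a|,\ldots$ therefore distinguish $\M,\M_1,\M_2,\ldots$

\section{Proof of Theorem \ref{thm:positive}\\ (Polynomial Resolution Suffices)}\label{app:positive}

\subsection{First Step: Three Tools}

We begin with products of surfaces that have thick collars. Fix a smooth surface $\Sigma\subset\R^3$ of genus two and a number $0<w<\min(1,\rch(\Sigma))$, such that the $w$-neighborhood of $\Sigma$ lies in the open unit ball. Let $\rho_0$ be the signed distance to $\Sigma$. Put $s_j=2^{j+2}-1$ and $w_j=w^{j+1}$, and define $\rho_{j+1}$ on $\R^{s_{j+1}}=\R^{s_j}\times\R^{s_j}\times\R$ by
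\[
\rho_{j+1}(x,y,t)=w_j\cdot\rho_0\big((\rho_j(x),\rho_j(y),t)/w_j\big).
\]
By induction, $\rho_j$ is $1$-Lipschitz, and the band $\{|\rho_j|<w_j\}$ lies in $[-1,1]^{s_j}$. Moreover, this band is diffeomorphic to $Z_j\times(-w_j,w_j)$ with $\rho_j$ as the last coordinate, where $Z_0=\Sigma$ and $Z_{j+1}=Z_j\times Z_j\times\Sigma$.

The second tool is the twisted signature theorem \cite{Meyer,Lusztig}, as used in \cite{Gromov96}. The surface $\Sigma$ carries a flat $SL_2(\R)$-bundle with nonzero Euler number. Let $\E$ be the tensor product of its pullbacks to $Z_j$, with the induced nondegenerate form. Let $Q$ be a smooth closed oriented manifold of dimension $4i+\dim Z_j$, equipped with a map to $Z_j$. The cup product on the middle cohomology of $Q$ with coefficients in $\E$ is symmetric, and its signature is
\begin{equation}\label{eq:twisted}
\sign(Q;\E)=c'_j\cdot\langle L(Q)\cup\omega_Z,[Q]\rangle .
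\end{equation}
Here $\omega_Z$ is the pullback of the top class of $Z_j$, and $c'_j\ne0$ is the same for all $Q$ of that dimension.

The third tool goes back to Novikov \cite{Novikov}.

\begin{lemma}\label{lem:novikov}
Let an oriented manifold $U$ be the union of two manifolds $U_\pm$ along their common closed boundary $Q$, with $Q$ as above and $\E$ extended over $U$. Let $I$ be the image of $H^*(U;\E)$ in the middle cohomology of $Q$. Then the cup product form on $I$ has signature $\sign(Q;\E)$.
\end{lemma}

\begin{proof}
Let $I_\pm$ be the images from $U_\pm$. The Mayer--Vietoris sequence gives $I=I_+\cap I_-$. By Poincar\'e--Lefschetz duality, $I_\pm^\perp$ is the image of the compactly supported cohomology of $U_\pm$. It lies in $I_\pm$, so it is isotropic. Hence $I^\perp=I_+^\perp+I_-^\perp$ is spanned by two isotropic subspaces and has signature zero. In a nondegenerate space, the signatures on $I$ and $I^\perp$ add up to the total signature.
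\end{proof}

\subsection{Second Step: Comparing the Hirzebruch Classes}

Choose the least $j$ with $s:=s_j\ge2k$, and write $\rho=\rho_j$ and $Z=Z_j$. Rescale so that $\tau:=\rch(\M)=16\sqrt s$. We prove the theorem under the assumption
\begin{equation}\label{eq:small}
\delta\le\frac{w_j}{8}=\frac{w_j}{128\sqrt s}\cdot\tau .
\end{equation}
Since $s\le4k$ and $j\le\log_2s$, this holds whenever $\delta\le k^{-C}\tau$, for a suitable absolute constant $C$. Let $g:\M'\to\M$ be the smooth homotopy inverse of $h$ from Appendix~\ref{app:homotopy}.

By Serre's theorem, $H_{4i}(\M;\mathbb{Q})$ is spanned by smooth maps $\phi:P\to\M$ from closed, connected, stably framed $4i$-manifolds. It therefore suffices to show that, for each such map with $4\le4i\le k$,
\begin{equation}\label{eq:goal}
\big\langle\phi^*\big(L(\M)^{-1}\cup h^*L(\M')\big),[P]\big\rangle=0 .
\end{equation}

As $s\ge2k$, there is a Euclidean vector bundle $\nu$ over $P$ with an isometric trivialization of $\phi^*T\M\oplus\nu$ by $\R^s$. Write $\nu$ also for its total space. For $v\in\nu$ lying over $z\in P$ and for $y\in\M$, put
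\[
c(v,y)=\big(\Pi_z(y-\phi(z)),\,v\big)\in\R^s,
\]
where $\Pi_z$ is the orthogonal projection onto the tangent space of $\M$ at $\phi(z)$. The map $c$ is $1$-Lipschitz in $y$.

When $\|y-\phi(z)\|_2<\tau/4$, the projection is a local diffeomorphism at $y$ \cite[Lemma 5.4]{NSW}, and it retains at least $0.99$ of the length of $y-\phi(z)$ \cite[Theorem 4.18]{Federer}. Over the ball $B(0,\tau/8)$ it is thus a proper local diffeomorphism with a single preimage of $0$, hence a diffeomorphism. So $(z,c)$ identifies
\[
O=\{(v,y):\|y-\phi(z)\|_2<\tau/4,\ \|c(v,y)\|_2<\tau/8\}\subset\nu\times\M
\]
with $P\times B(0,2\sqrt s)$.

Consider the proper degree one maps $\hat h=\mathrm{id}\times h$ and $\hat g=\mathrm{id}\times g$ between $\nu\times\M$ and $\nu\times\M'$. For $0<t\le w_j$, let
\[
U_t=O\cap\{|\rho\circ c|<t\}\cong P\times Z\times(-t,t),\qquad U'_t=\hat g^{-1}(U_t).
\]
Both sets carry the pullback of $\E$. If $t+2\delta\le w_j$, then moving $y$ by less than $2\delta$ takes $U_t$ into $U_{t+2\delta}$. By \eqref{eq:homotopy} and \eqref{eq:small}, it follows that
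\[
\hat h(U_{w_j/2})\subset U'_{w_j},\qquad \hat h^{-1}(U'_{w_j/4})\subset U_{w_j/2},
\]
and that $\hat g\circ\hat h:U_{w_j/2}\to U_{w_j}$ is homotopic to the inclusion, which is a homotopy equivalence.

Choose a regular value $t_0$ of $\rho\circ c\circ\hat g$ with $|t_0|<w_j/4$. Let $Q\cong P\times Z$ and $Q'=\hat g^{-1}(Q)$ be the corresponding level sets. They are closed oriented hypersurfaces, and $\hat g:Q'\to Q$ has degree one.

Take any class $\xi'\in H^*(U'_{w_j};\E)$. There is a class $\xi\in H^*(U_{w_j};\E)$ with $\hat h^*\hat g^*\xi=\hat h^*\xi'$ on $U_{w_j/2}$. Over $U'_{w_j/4}$, the map $\hat h$ is proper of degree one, so it is injective on cohomology with local coefficients. Hence $\xi'=\hat g^*\xi$ on $U'_{w_j/4}$, and in particular on $Q'$. Conversely, every class on $Q$ extends to $U_{w_j}$. The image of $H^*(U'_{w_j};\E)$ in $H^*(Q';\E)$ is therefore exactly $\hat g^*H^*(Q;\E)$. Since $\hat g^*$ preserves the cup product form, Lemma~\ref{lem:novikov} gives
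\begin{equation}\label{eq:equal}
\sign(Q';\E)=\sign(Q;\E).
\end{equation}

We evaluate both sides by \eqref{eq:twisted}. The manifold $Q\cong P\times Z$ is stably parallelizable and $\dim P>0$, so the right side is zero. The hypersurface $Q'$ has trivial normal bundle in $\nu\times\M'$. The Hirzebruch class of the manifold $\nu$ is pulled back from $\phi^*L(\M)^{-1}$, and $L(\M')=g^*h^*L(\M')$. Finally, the projection $Q\to\M$ is homotopic to $Q\to P\xrightarrow{\phi}\M$. Hence $L(Q')$ is the pullback, through $\hat g$ and $Q\to P$, of the class in \eqref{eq:goal}. The left side of \eqref{eq:equal} is thus $\pm c'_j$ times the left side of \eqref{eq:goal}. This proves \eqref{eq:goal}, and with it the theorem.

\section{Proofs of Corollaries \ref{cor:threshold} and \ref{cor:linear}}\label{app:cor}

The upper bound in Corollary~\ref{cor:threshold} is given by the $\delta$-maps of Appendix~\ref{app:main}. For the lower bound, let $h:S^{k-4}\times S^4\to\M'$ be a $\delta$-map onto a smooth closed $k$-manifold, with $\delta\le k^{-C}$. By Proposition~\ref{prop:homotopy} and Theorem~\ref{thm:positive}, it is a homotopy equivalence and $L(\M')=1$. When $4\mid k$, the topological structure set of $S^{k-4}\times S^4$ is $\Z\oplus\Z$, and it is detected by the signatures of the transverse preimages of the two factors \cite[Example 20.4]{Ranicki}. These preimages have trivial normal bundles in $\M'$, so their signatures vanish by Hirzebruch's theorem. Hence $\M'$ is homeomorphic to $S^{k-4}\times S^4$.

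For Corollary~\ref{cor:linear}, take a small $\lambda>0$ and put
\[
\widehat\M=\{(x,\lambda\Phi_j(x)):x\in\M\},\qquad\Phi(x,y)=y/\lambda .
\]
Then $\Phi(\widehat\M)=\M_j$. Extend $\Phi_j$ to a smooth, compactly supported map on $\R^{2k+1}$. The manifold $\widehat\M$ is the image of $\M\times\{0\}$ under the diffeomorphism $(x,y)\mapsto(x,y+\lambda\Phi_j(x))$, which tends to the identity in $C^2$ as $\lambda\to0$. By \cite[Theorem 4.19]{Federer}, $\rch(\widehat\M)\ge1/2$ for small $\lambda$. Distances on $\widehat\M$ differ from those on $\M$ by $O(\lambda)$, and $\max_x\|\Phi_j(x)-x\|_2$ is strictly less than $90/\sqrt k$. The stated inequality follows for small $\lambda$.

\end{document}
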